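# Near-minimax estimation of log-concave densities from mixed discrete and continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual convergence rates of kernel estimators for mixed data do not depend on the number of discrete variables. We determine what these variables cost when their ranges can be large, in the model of log-concave densities on $\mathbb Z^p\times\mathbb R^q$. For fixed dimension $d=p+q$, we find the minimax rates in squared Hellinger and $L_1$ distance, up to logarithmic factors, for every choice of ranges. A single minimum distance estimator without tuning parameters attains all of them. For unrestricted ranges and $d\ge2$, the squared Hellinger rate is $n^{-2/(d+1)}$, so an integer variable costs as much as a continuous one and no more. For purely discrete data on $\{1,\dots,L\}^d$, $d\ge3$, a new regime appears between $n=L^d$ and $n=L^{d+4}$, in which the risk decreases like $n^{-(d+2)/(2d+2)}$. The main tool extends Andrews' bound on the number of vertices of a lattice polytope to concave functions.

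## 1 Introduction

Many data sets contain counts, scores or categories next to continuous measurements. Kernel estimators for such mixed data were studied by Li and Racine (2003) and Nagler (2017), among others. Nagler's estimator adds noise to the discrete variables, which is called jittering. Its pointwise and uniform convergence rates do not depend on how many discrete variables there are. But he also observes that the asymptotics presuppose many observations in each cell, which is often unrealistic. This raises the question of what discrete variables cost when their ranges are large relative to the sample size.

Hall and Titterington (1987) and Norets and Pelenis (2018) answer this question for Hölder classes, where smoothness is prescribed on a given scale. We answer it under log-concavity. This assumption refers to no scale, covers many standard models, and allows estimation without bandwidths (Cule et al., 2010).

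For continuous data, the log-concave model is well understood. Up to logarithmic factors, the minimax rate in squared Hellinger distance is $n^{-4/5}$ on $\mathbb R$ and $n^{-2/(d+1)}$ on $\mathbb R^d$, $d\ge2$ (Kim and Samworth, 2016; Kur et al., 2019). One integer variable is treated by Balabdaoui et al. (2013) and Diakonikolas et al. (2016). Tian (2018) studies maximum likelihood on $\mathbb Z^d$. We know of no minimax theory for the multivariate model with integer coordinates.

The continuous proofs do not carry over. They standardize the density by an affine map, and they use that a thin layer around the boundary of a convex set has small mass. Affine maps do not preserve the integer lattice, and a layer of arbitrarily small volume can contain a large share of the lattice points. Jittering does not help either, because it destroys log-concavity (Remark 1).

We construct an estimator with the following properties. The dimension is fixed, and all rates are up to logarithmic factors.

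1. Over all log-concave densities on $\mathbb Z^p\times\mathbb R^q$, it attains the rate of the continuous problem in dimension $p+q$, and no estimator does better (Corollary 1).
2. Without knowing the ranges of the discrete variables, it attains the minimax rate for every choice of these ranges (Theorems 3 and 4). This includes an intermediate rate that occurs only for purely discrete data (Corollary 2).
3. For a fixed density whose discrete part has an exponential moment, it attains the rate of the $q$ continuous variables alone (Remark 4).

The upper bounds rest on an inequality for the second differences of a concave function on a lattice (Theorem 1).

Section 2 defines the model and the estimator. Section 3 contains the two deterministic inequalities behind the analysis. Section 4 gives the minimax rates, Section 5 interprets them, and Section 6 concludes. The theorems are proved in Appendix A.

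## 2 The estimator

Let $\Gamma=\mathbb Z^p\times\mathbb R^q$ with $d=p+q\ge1$. Both $p=0$ and $q=0$ are allowed. Let $\mu$ be the product of counting and Lebesgue measure on $\Gamma$. For $A\subset\mathbb R^d$, we write $\mu(A)=\mu(A\cap\Gamma)$ and $P_f(A)=\int_A f\,d\mu$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$.

**Definition 1.** A function on $\Gamma$ is *log-concave* if it is the restriction of $e^{\varphi}$ for a concave $\varphi\colon\mathbb R^d\to[-\infty,\infty)$. The class of log-concave probability densities with respect to $\mu$ is denoted by $\mathcal F$.

The class contains the multinomial, multivariate hypergeometric and discrete Gaussian distributions, as well as products of Poisson distributions. Any of these can be joined with a Gaussian vector whose mean is linear in the discrete part and whose covariance is constant. If the discrete part takes values in $\{0,1\}^p$, the definition only requires each conditional density to be log-concave.

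We observe *iid* vectors $(Z_i,X_i)$, $i=1,\dots,n$, with density $f\in\mathcal F$ and empirical distribution $P_n$. Errors are measured by
$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu,\qquad \|f-g\|_1=\int|f-g|\,d\mu .$$
Let $\mathcal A$ consist of all intersections of at most $2d+1$ closed half-spaces in $\mathbb R^d$. Lower-dimensional polyhedra are included. Define
$$D(P,Q)=\sup_{A\in\mathcal A}\bigl|\sqrt{P(A)}-\sqrt{Q(A)}\bigr| .$$

**Definition 2.** The estimator $\hat f$ is a measurably chosen element of $\mathcal F$ with
$$D(P_n,P_{\hat f})\le\inf_{g\in\mathcal F}D(P_n,P_g)+n^{-1/2}.\tag{1}$$

Such a choice exists. Every closed half-space is a pointwise limit of rational ones, so the supremum in $D$ can be taken over a countable family. Since $D(P_f,P_g)\le H(f,g)$, one may take the first element satisfying (1) in a fixed $H$-dense sequence in $\mathcal F$. The construction is a minimum distance method in the spirit of Yatracos (1985). The square roots make it sensitive to sets of small probability.

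**Remark 1.** Two more obvious approaches fail.

- Let $q=0$. With the noise distributions of Nagler (2017), the jittered density is constant near each integer point. A log-concave function that is positive and constant on an open set is maximal there. Hence the jittered density can be log-concave only if $f$ is uniform on its support.
- Let $p=q=1$ and $Z\in\{0,1\}$. If exactly one observation has $Z_i=1$, the likelihood is unbounded on $\mathcal F$. When $\Pr(Z=1)=1/n$, the probability of this event tends to $1/e$. So the maximum likelihood estimator need not exist. ∎

## 3 Analysis in the general setting

### 3.1 Second differences of concave functions

Let $\varphi$ be concave on a convex set $K$. For $x\in K$ and $\delta>0$, define
$$M_\delta(x)=\bigl\{w\in\mathbb R^d:\ x\pm w\in K,\ \ 2\varphi(x)-\varphi(x+w)-\varphi(x-w)\le\delta\bigr\}.$$
This set is convex and symmetric about the origin. On the window $x+M_\delta(x)$, the function $\varphi$ is affine up to an error $\delta$. Estimation at $x$ is difficult when this window has small measure. The first theorem bounds how often this happens.

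**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact and convex, and let $\varphi\colon K\to[0,1]$ be concave and Borel measurable. For all $v>0$ and $0<\delta\le1$,*
$$\mu\bigl\{x\in K:\ \mu(M_\delta(x))\le v\bigr\}\ \lesssim\ \mu(K)^{\frac{d-1}{d+1}}\bigl(v\,\delta^{-d/2}\bigr)^{\frac2{d+1}} .$$

There is no condition on the shape of $K$ or on its position relative to the lattice.

**Remark 2.** Take $\varphi$ constant and $\delta=1$, so that the windows are the regions of Macbeath (1952). For $p=0$, Theorem 1 is then the classical bound on the volume of the wet part of a convex body (see Bárány and Larman, 1988). For $q=0$ and $v=1$, it gives a form of the bound of Andrews (1963) on the number of vertices of a lattice polytope.

Andrews' theorem is an input to the proof. We combine it with the subsampling idea of Clarkson and Shor (1989), where the subsample is a random sublattice as in Khot (2005) and Dadush and Kun (2013). The dependence on $\delta$ comes from a lattice version of Aleksandrov's method of comparing the volumes of sets of slopes. ∎

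### 3.2 From polyhedra to densities

The next result shows that two log-concave functions are close at most points if they give similar mass to all sets in $\mathcal A$. Put $\kappa_d=2/(d+1)$ for $d\ge2$ and $\kappa_1=9/10$.

**Theorem 2.** *Let $f,g$ be integrable log-concave functions on $\Gamma$, let $m=\int f\,d\mu$, and let $\eta>0$. Suppose that*
$$\sqrt{P_f(A)}\le\sqrt{P_g(A)}+\eta\qquad\text{for all }A\in\mathcal A .$$
*Then, for $0<\delta\le1$,*
$$P_f\{f>e^{2\delta}g\}\ \lesssim\ m^{1-\kappa_d}\bigl(\eta^2\delta^{-(d+4)/2}\bigr)^{\kappa_d}.$$

**Remark 3.** Using concavity to pass from local averages to function values is familiar from confidence bands for univariate curves (Dümbgen, 2003). Theorem 1 makes this approach work in all dimensions and on all lattices. In particular, no entropy bound for $\mathcal F$ is needed. ∎

## 4 Minimax rate optimality

Let $2\le L_1\le\dots\le L_p\le\infty$ be bounds on the number of values taken by the discrete variables.

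**Definition 3.** The class $\mathcal F_n(\mathbf L)$ consists of all $f\in\mathcal F$ for which there are intervals $I_j\subset\mathbb Z$ with at most $L_j$ points such that
$$\Pr(Z\in I_1\times\dots\times I_p)\ge1-1/n .$$

Set $L_j=\infty$ for $p<j\le d$. For $0\le k\le d$, let
$$N_k=L_1\cdots L_{d-k},\qquad N_d=1 .$$
Thus $N_k$ is the number of cells that remain after smoothing over the $k$ variables with the largest ranges. Define the exponents
$$\alpha_0=1,\qquad\alpha_1=\frac45,\qquad\alpha_k=\frac2{k+1}\quad(k\ge2),$$
and the rates
$$r_k(n)=\Bigl(\frac{N_k}n\Bigr)^{\alpha_k}\min\Bigl\{1,\frac{N_0}n\Bigr\}^{\frac{(k-2)_+}{2k+2}},\qquad r(n)=\min_{0\le k\le d}r_k(n),$$
$$s(n)=\min_{0\le k\le d}\Bigl(\frac{N_k}n\Bigr)^{\frac2{k+4}} .$$
The second factor in $r_k$ equals one unless all variables are discrete with finite ranges.

**Theorem 3.** *For all $n\ge3$, all $\mathbf L$ and all $f\in\mathcal F_n(\mathbf L)$,*
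$$\mathrm E\,H^2(\hat f,f)\ \lesssim\ \min_{0\le k\le d}(\ln n)^{\mathbb 1(k=2)}\,r_k(n/\ln n)\ \le\ (\ln n)^{5/3}\,r(n),$$
$$\mathrm E\,\|\hat f-f\|_1\ \lesssim\ s(n/\ln n)\ \le\ (\ln n)^{1/2}s(n).$$

Apart from the logarithms, these bounds cannot be improved.

**Theorem 4.** *For all $n\ge3$ and all $\mathbf L$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_n(\mathbf L)}\mathrm E\,H^2(\tilde f,f)\gtrsim r(n),\qquad \inf_{\tilde f}\sup_{f\in\mathcal F_n(\mathbf L)}\mathrm E\,\|\tilde f-f\|_1\gtrsim s(n),$$
*where the infima are over all estimators. This remains true if the intervals $I_j$ are known and their product contains $Z$ almost surely.*

The rate $s(n)$ has the form found by Norets and Pelenis (2018) for smoothness two. The rate $r(n)$ is different, because the Hellinger distance is sensitive to thin layers in which the density falls steeply.

## 5 A closer look at the cost of discrete variables

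Taking $L_j=\infty$ for all $j$ gives the rates for the whole model.

**Corollary 1.** *For $n\ge3$,*
$$n^{-\alpha_d}\ \lesssim\ \inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm E\,H^2(\tilde f,f)\ \lesssim\ (\ln n)^{\mathbb 1(d=2)}\Bigl(\frac{\ln n}n\Bigr)^{\alpha_d}.$$
*The minimax $L_1$ risk over $\mathcal F$ lies between constant multiples of $n^{-2/(d+4)}$ and $(\ln n/n)^{2/(d+4)}$.*

These bounds depend on $p$ and $q$ only through their sum. With finite ranges, the discrete variables eventually drop out of the exponent. The next result says when.

**Corollary 2.** *Let $p\ge1$, $d\ge2$ and $L_1=\dots=L_p=L<\infty$.*

*(i) If $q\ge2$, then*
$$r(n)=\begin{cases}n^{-2/(d+1)},& n\le L^{d+1},\\ (L^p/n)^{2/(q+1)},& n\ge L^{d+1}.\end{cases}$$

*(ii) If $q=1$, then*
$$r(n)=\begin{cases}n^{-2/(d+1)},& n\le L^{d+1},\\ (L^{p-1}/n)^{2/3},& L^{d+1}\le n\le L^{d+4},\\ (L^p/n)^{4/5},& n\ge L^{d+4}.\end{cases}$$

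*(iii) If $q=0$, then*
$$r(n)=\begin{cases}n^{-2/(d+1)},& n\le L^{d},\\ \bigl(L^{d(d-2)}/n^{d+2}\bigr)^{1/(2d+2)},& L^{d}\le n\le L^{d+4},\\ L^d/n,& n\ge L^{d+4}.\end{cases}$$

To check this, note that $N_k=L^{d-k}$ for $k\ge q$ and $N_k=\infty$ otherwise. At $n=L^{d+1}$, the finite factors $(N_k/n)^{\alpha_k}$ with $k\ge2$ all equal $L^{-2}$. At $n=L^{d+4}$, the finite terms among $r_0,r_1,r_2$ equal $L^{-4}$, and so does every $r_k$ if $q=0$. Comparing the exponents of $n$ gives the result.

For $d\ge3$, the middle rate in (iii) cannot be obtained by treating some variables as cell labels and the others as if they were continuous. For three counts with $L$ values each, it is $L^{3/8}n^{-5/8}$ and holds for $L^3\le n\le L^7$. So smoothing improves on the worst-case rate $L^3/n$ of the sample frequencies long after the observations outnumber the cells.

**Remark 4.** Fix $f\in\mathcal F$ and suppose that $\mathrm E\,e^{c|Z|}<\infty$ for some $c>0$. Then $f\in\mathcal F_n(\mathbf L)$ with $L_j=O(\ln n)$ for $j\le p$. Theorem 3 with $k=q$ gives
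$$\mathrm E\,H^2(\hat f,f)=O\bigl\{n^{-\alpha_q}(\ln n)^{p+2}\bigr\}.$$
This is the counterpart of the observation in Nagler (2017) that discrete variables leave the rate unchanged. Corollary 2 shows how large the sample must be before that exponent describes the worst case. ∎

## 6 Conclusion

In the log-concave model of fixed dimension, the cost of discrete variables is determined by their ranges, up to logarithmic factors. An integer variable with unrestricted range counts as one continuous dimension. Variables with small ranges only divide the sample into cells. One estimator adapts to these cases and to all intermediate ones.

Two questions remain open. The upper and lower bounds differ by a factor of at most $(\ln n)^{5/3}$, and we have not determined the exact power of the logarithm. We also give no efficient algorithm for (1). For purely discrete data, where maximum likelihood is a convex problem, it would be useful to know which of the rates it attains.

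## A Proofs

### A.1 Proof of Theorem 1

Put $\theta=(d-1)/(d+1)$. A *symmetric set* is a nonempty bounded convex set $M$ with $M=-M$. Its polar is $M^\circ$. We use three standard facts.

**(F1)** If $M$ is symmetric and $t\ge1$, then $\mu(tM)\le(5t)^d\mu(M)$. Indeed, a volume argument in the span of $M$ covers $tM$ by at most $(4t+1)^d$ translates of $M/2$. A translate that contains a point $y\in\Gamma$ lies in $y+M$.

**(F2)** Let $M\subset\mathbb R^k$, $k\le d$, be symmetric with nonempty interior.

- By John's theorem, $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\asymp1$.
- If $M\cap\mathbb Z^k=\{0\}$, then $\operatorname{vol}(M)\le2^k$ by Minkowski's theorem.
- If $M$ contains $k$ linearly independent integer points, then $\#(M\cap\mathbb Z^k)\le(k+1)^k\operatorname{vol}(M)$. This holds because $kM$ then contains a fundamental domain of $\mathbb Z^k$.

**(F3)** (Andrews, 1963.) A convex polytope in $\mathbb R^k$, $k\ge2$, with integer vertices and volume $V>0$ has at most $C_kV^{(k-1)/(k+1)}$ vertices.

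We first treat $\Gamma=\mathbb Z^d$ and write $|A|=\#(A\cap\mathbb Z^d)$. By an affine change of variables, each bound proved for $\mathbb Z^d$ also holds for every translate of a full-rank lattice.

**Lemma 1.** *Let a symmetric set $S(x)$ be given for each $x\in K\cap\mathbb Z^d$. Suppose that, for every sublattice $\Lambda\subset\mathbb Z^d$ of finite index and each of its cosets $\Lambda'$,*
$$\#\{x\in K\cap\Lambda':S(x)\cap\Lambda=\{0\}\}\le B\,\{\#(K\cap\Lambda')\}^\theta .$$
*Then $|\{x\in K:|S(x)|\le v\}|\lesssim B|K|^\theta v^{1-\theta}$ for all $v>0$.*

*Proof.* The set is empty if $v<1$. Otherwise, choose a prime $\ell\in[2v,4v]$. Draw $\xi$ uniformly from $(\mathbb Z/\ell\mathbb Z)^d$ and let $\Lambda=\{w\in\mathbb Z^d:\xi\cdot w\equiv0\bmod\ell\}$.

Suppose that $|S(x)|\le v$. Then $S(x)$ contains no nonzero point of $\ell\mathbb Z^d$, since it would otherwise contain at least $\ell$ integer points. So each nonzero integer point of $S(x)$ lies in $\Lambda$ with probability $1/\ell$. Hence $S(x)\cap\Lambda=\{0\}$ with probability at least $1/2$.

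On the other hand, $\Lambda$ has at most $\ell$ cosets. By the assumption and Jensen's inequality, at most $B\ell^{1-\theta}|K|^\theta$ points $x$ satisfy $S(x)\cap\Lambda=\{0\}$. Taking expectations proves the lemma. ∎

**Step 1: vertices.** We show that $\operatorname{conv}(K\cap\mathbb Z^d)$ has $\lesssim|K|^\theta$ vertices.

Let $X$ be the set of vertices in one of the $d^d$ residue classes modulo $d\mathbb Z^d$, and let $k$ be its affine dimension. If $k\le1$, then $\#X\le2$. Otherwise, identify the integer points in the affine hull of $X$ with $\mathbb Z^k$.

Choose $y_0,\dots,y_k\in X$ spanning a simplex of maximal volume. Then $X\subset y_0+\sum_i[-1,1](y_i-y_0)$. The vectors $b_i=(y_i-y_0)/d$ are integral. The parallelepiped $y_0+\sum_i[0,1)b_i$ lies in the simplex, hence in $K$, and contains exactly $|\det(b_1,\dots,b_k)|$ integer points. Therefore
$$\operatorname{vol}_k(\operatorname{conv}X)\le(2d)^k|\det(b_1,\dots,b_k)|\le(2d)^k|K| .$$
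Now (F3) gives $\#X\lesssim|K|^\theta$.

**Step 2: points near the boundary.** Let $M(x)=\{w:x\pm w\in K\}$ and $u(x)=|M(x)|$.

Suppose that $x\in K\cap\mathbb Z^d$ is not a vertex. By Carathéodory's theorem, it is a convex combination of at most $d+1$ other integer points of $K$. One of them, say $x+w$, has weight $\lambda\ge1/(d+1)$. The weighted mean of the others is $x-w\lambda/(1-\lambda)$, and $\lambda/(1-\lambda)\ge1/d$. Hence $x\pm w/d\in K$, so $dM(x)$ contains a nonzero integer point.

By Step 1, Lemma 1 therefore applies to $S(x)=dM(x)$ with $B\lesssim1$. Together with (F1), this yields
$$|\{x\in K:u(x)\le t\}|\lesssim|K|^\theta t^{1-\theta},\qquad t>0.\tag{2}$$

**Step 3: a local count.** Call $x\in K\cap\mathbb Z^d$ a *corner* if $(d+2)M_\delta(x)\cap\mathbb Z^d=\{0\}$. We claim that, for every $y\in K\cap\mathbb Z^d$,
$$\#\{\text{corners in }y+M(y)/2\}\lesssim\delta^{-d}/u(y).\tag{3}$$

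Let $T=(M(y)/2)\cap\mathbb Z^d$, so that $\#T\gtrsim u(y)$ by (F1). The claim is clear if $T=\{0\}$. Otherwise, let $V$ be the span of $T$, let $k=\dim V$, and identify $V\cap\mathbb Z^d$ with $\mathbb Z^k$. Put $Y=K\cap(y+V)\cap\mathbb Z^d$.

For $x\in y+T$, let $\Sigma(x)$ be the set of linear forms $s$ on $V$ such that
$$\varphi(x')-\varphi(x)<s(x'-x)\qquad\text{for all }x'\in Y\setminus\{x\}.$$
These sets are pairwise disjoint. Since $x\pm w\in Y$ for $w\in T$ and $0\le\varphi\le1$, they all lie in $(\operatorname{conv}T)^\circ$. By (F2), this polar has volume $\lesssim1/\#T\lesssim1/u(y)$. So (3) follows once we show that $\operatorname{vol}\Sigma(x)\gtrsim\delta^d$ for each corner $x\in y+T$.

Fix such an $x$. The symmetric set $M=M_\delta(x)\cap V$ has nonempty interior in $V$, because $\varphi$ restricted to $x+\operatorname{conv}T$ is continuous at $x$. Let $\|\cdot\|$ be the norm it defines, and let $h(w)=\varphi(x)-\varphi(x+w)$. The function $h$ is convex with $h(0)=0$.

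If $w\in V$, $x\pm w\in K$ and $1\le t<\|w\|$, then $w/t\notin M$, and convexity gives $h(w)+h(-w)>t\delta$. Thus, for such $w$,
$$h(w)+h(-w)\ge\delta\|w\|\qquad\text{whenever }\|w\|>1.\tag{4}$$

Let $w_1,w_2,\dots$ be the finitely many nonzero elements of $Y-x$. Since $x$ is a corner, $\|w_i\|\ge d+2$. Put $c=\delta/(d+1)$. We show that some linear form $s_0$ satisfies
$$s_0(w_i)\ge-h(w_i)+c\|w_i\|\qquad\text{for all }i.\tag{5}$$
By Farkas' lemma, it suffices to prove $\sum\lambda_ih(w_i)\ge c\sum\lambda_i\|w_i\|$ for all probability vectors $\lambda$ with $\sum\lambda_iw_i=0$. We may assume that $\lambda$ is an extreme point of this set, so it has at most $d+1$ nonzero entries.

Let $j$ maximize $\lambda_j\|w_j\|$, and put $w=\lambda_jw_j=-\sum_{i\ne j}\lambda_iw_i$. Then $x\pm w\in K$ and
$$\|w\|\ge\frac1{d+1}\sum_i\lambda_i\|w_i\|>1 .$$
Convexity gives $h(w)\le\lambda_jh(w_j)$ and $h(-w)\le\sum_{i\ne j}\lambda_ih(w_i)$. By (4),
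$$\sum_i\lambda_ih(w_i)\ge\delta\|w\|\ge c\sum_i\lambda_i\|w_i\| .$$
This proves (5).

It follows that $\Sigma(x)$ contains the interior of $s_0+cM^\circ$. As $M\cap\mathbb Z^k=\{0\}$, fact (F2) gives $\operatorname{vol}\Sigma(x)\gtrsim\delta^k\ge\delta^d$. This proves (3).

**Step 4: all corners.** Let $x\in K\cap\mathbb Z^d$, and let $y=x+w/3$ be an integer point with $w\in M(x)$. Then
$$\tfrac23M(x)\subset M(y)\subset\tfrac43M(x).$$
The first inclusion follows from $y+\frac23M(x)\subset x+M(x)$, and the second from $x=\frac34y+\frac14(x-w)$. Consequently $u(y)\asymp u(x)$ and $x\in y+M(y)/2$. For each $x$, there are $\gtrsim u(x)$ such points $y$, by (F1).

Count the pairs $(x,y)$ with weight $1/u(y)$. By (3), and then (2) on dyadic ranges of $u(y)$,
$$\#\{\text{corners }x:u(x)>t\}\lesssim\sum_{y:\,u(y)\gtrsim t}\frac{\delta^{-d}}{u(y)^2}\lesssim\delta^{-d}|K|^\theta t^{-1-\theta}.$$
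The remaining corners are bounded by (2). With $t=\delta^{-d/2}$, the total number of corners is $\lesssim|K|^\theta(\delta^{-d/2})^{1-\theta}$.

Now apply Lemma 1 to $S(x)=(d+2)M_\delta(x)$ and use (F1). This proves the theorem for $\Gamma=\mathbb Z^d$.

**Step 5: continuous coordinates.** Let $q\ge1$ and $\Gamma_\epsilon=\mathbb Z^p\times(\epsilon\mathbb Z)^q$. For $\tau\in[0,\epsilon)^q$, let $n_\tau$ be the number of points of $\Gamma_\epsilon+(0,\tau)$ in $K$. Then $\int n_\tau\,d\tau=\mu(K)$. Applying the lattice result to each translate and using Jensen's inequality, we get
$$\mu\bigl\{x\in K:\epsilon^q\#(M_\delta(x)\cap\Gamma_\epsilon)\le2v\bigr\}\lesssim\int n_\tau^\theta\,(\epsilon^{-q}v\delta^{-d/2})^{1-\theta}d\tau\le\mu(K)^\theta(v\delta^{-d/2})^{1-\theta}.$$
Bounded convex sets are Jordan measurable, so $\epsilon^q\#(M_\delta(x)\cap\Gamma_\epsilon)\to\mu(M_\delta(x))$ as $\epsilon\to0$. Fatou's lemma completes the proof. ∎

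### A.2 Proof of Theorem 2

We identify $f$ and $g$ with their extensions to $\mathbb R^d$. We may assume that both are upper semicontinuous with compact support. To see this, take finite sets increasing to $\mathbb Z^p\times\mathbb Q^q$. Let $f_j$ and $g_j$ be the smallest log-concave functions that agree with $f$ and $g$ on the $j$th set. They have the required properties and increase $\mu$-almost everywhere to $f$ and $g$. They satisfy the hypothesis with $\eta+\|g-g_j\|_1^{1/2}$ in place of $\eta$. The conclusion passes to the limit by Fatou's lemma.

**Step 1: level sets.** Let $\Gamma_0=(2\mathbb Z)^p\times\mathbb R^q$ and $\mu_0(A)=\mu(A\cap\Gamma_0)$. It suffices to bound the contribution of each of the $2^p$ cosets $\Gamma'$ of $\Gamma_0$ in $\Gamma$. Let $f$ attain its maximum over $\Gamma'$ at $x^*$. We may assume $f(x^*)>0$. For $i\ge1$, put
$$a_i=e^{-i}f(x^*),\qquad K_i=\{x\in\mathbb R^d:f(x)\ge a_i\},\qquad m_i=a_i\,\mu(K_i\cap\Gamma').$$
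For $x\in K_i\cap\Gamma'$, the midpoint $(x+x^*)/2$ lies in $\Gamma$, and $f$ is at least $e^{i/2}a_i$ there. The midpoint map multiplies measure by $2^{-q}$. Hence
$$m_i\le2^qe^{-i/2}m.\tag{6}$$
This use of parity classes also appears, for $q=0$, in arXiv:2612.09896.

**Step 2: a large ratio forces a small window.** Let
$$E_i=\{x\in\Gamma':a_i<f(x)\le ea_i,\ f(x)>e^{2\delta}g(x)\}.$$
The function $\varphi=\min\{1,\ln(f/a_i)\}$ is concave on $K_i$ with values in $[0,1]$. Fix $x\in E_i$, and let $M=M_\delta(x)$ be defined from $\varphi$ and $K_i$.

The point $x$ is in the relative interior of $x+M$, so $\varphi$ restricted to this set has a supergradient $s$ at $x$. For $w\in M$,
$$\varphi(x+w)\ge2\varphi(x)-\delta-\varphi(x-w)\ge\varphi(x)+s\cdot w-\delta .$$
Since $\varphi\le\ln(f/a_i)$ with equality at $x$,
$$\ln f(x+w)\ge\ln f(x)+s\cdot w-\delta,\qquad w\in M.$$
An upper semicontinuous concave function is the infimum of its affine majorants. So there is a vector $s'$ with
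$$\ln g(x+w)\le\ln f(x)-2\delta+s'\cdot w,\qquad w\in\mathbb R^d .$$

By John's theorem in the span of $M$, there is a closed symmetric parallelepiped $\Pi$ with $\Pi\subset M\subset2d\,\Pi$. Even if it is lower-dimensional, $\Pi$ is an intersection of $2d$ closed half-spaces. Hence
$$A=x+\{w\in\Pi:(s-s')\cdot w\ge0\}$$
belongs to $\mathcal A$. On $A$, we have $f\ge e^\delta g$ and $f\ge a_i$. Symmetry and (F1) give $\mu(A)\ge\mu_0(\Pi)/2\gtrsim\mu_0(M)$. Therefore
$$\eta\ge(1-e^{-\delta/2})\sqrt{P_f(A)}\gtrsim\delta\sqrt{a_i\,\mu_0(M)} .$$
We conclude that $\mu_0(M_\delta(x))\lesssim\eta^2/(a_i\delta^2)$ for all $x\in E_i$.

**Step 3: summation.** An affine map identifies $\Gamma'$ with $\Gamma$, so Theorem 1 applies on $\Gamma'$. It gives
$$P_f(E_i)\le ea_i\,\mu(E_i)\lesssim\min\Bigl\{m_i,\ m_i^{\frac{d-1}{d+1}}\bigl(\eta^2\delta^{-(d+4)/2}\bigr)^{\frac2{d+1}}\Bigr\}\le m_i^{1-\kappa_d}\bigl(\eta^2\delta^{-(d+4)/2}\bigr)^{\kappa_d}.$$
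For $d=1$, the last step bounds a minimum by a weighted geometric mean. Since $\kappa_d<1$, summing over $i$ with (6) proves the theorem. ∎

### A.3 Proof of Theorem 3

**Step 1: the stochastic error.** Let $S_{\mathcal A}$ be the shatter coefficient of $\mathcal A$. The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1) state that each of
$$\sup_{A\in\mathcal A}\frac{P_f(A)-P_n(A)}{\sqrt{P_f(A)}},\qquad\sup_{A\in\mathcal A}\frac{P_n(A)-P_f(A)}{\sqrt{P_n(A)}}$$
exceeds $t$ with probability at most $4S_{\mathcal A}(2n)e^{-nt^2/4}$.

The larger of the two suprema bounds $D(P_n,P_f)$, and $S_{\mathcal A}(2n)\le(2n+1)^{(d+1)(2d+1)}$. By (1), with probability at least $1-n^{-2}$,
$$D(P_{\hat f},P_f)\le2D(P_n,P_f)+n^{-1/2}\le\eta:=C(\ln n/n)^{1/2},$$
where $C\ge1$. Both losses are at most $2$, and all rates in the theorem are at least $\ln n/n$. So we may work on this event and ignore terms of order $\eta^2$. Write $g=\hat f$.

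Let $B$ be the convex hull of $I_1\times\dots\times I_p\times\mathbb R^q$. The set $\Gamma\setminus B$ is covered by at most $2p$ closed half-spaces of $P_f$-probability at most $1/n$. Each has $P_g$-probability at most $4\eta^2$. Thus $\Gamma\setminus B$ contributes $\lesssim\eta^2$ to both losses.

We now bound the contribution of $B\cap\{f>g\}$. The same argument applies with $f$ and $g$ interchanged.

**Step 2: slices.** Let $T(\delta)=P_f(B\cap\{f>e^{2\delta}g\})$ for $0<\delta\le1$. If $N_0=\infty$, put $\bar f=f\mathbb 1_B$.

If $N_0<\infty$, all variables are discrete. Single points belong to $\mathcal A$, so $|\sqrt f-\sqrt g|\le\eta$ on $\Gamma$. This bounds the two losses on $B$ by $N_0\eta^2$ and $2\sqrt{N_0}\,\eta$, which are the terms for $k=0$. It also shows that $f\le9\eta^2/\delta^2$ wherever $f>e^{2\delta}g$. In this case, put $\bar f=\min\{f,9\eta^2/\delta^2\}\mathbb 1_B$.

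In both cases, $\bar f$ is log-concave, is at most $f$, and equals $f$ on the set defining $T(\delta)$. Its mass is $\lesssim\min\{1,\delta_0/\delta\}^2$, where $\delta_0=\min\{1,\sqrt{N_0}\,\eta\}$.

Let $k\ge1$ with $N_k<\infty$. Fixing the first $d-k$ coordinates divides $B\cap\Gamma$ into at most $N_k$ slices of dimension $k$. An intersection of $2k+1$ half-spaces within the affine subspace of a slice belongs to $\mathcal A$. So Theorem 2 applies in dimension $k$ to $\bar f$ and $g$ on each slice. Summing over the slices with Jensen's inequality gives
$$T(\delta)\lesssim\min\Bigl\{1,\frac{\delta_0}\delta\Bigr\}^{2(1-\kappa_k)}\Bigl(\frac{\delta_k}\delta\Bigr)^{e_k},\qquad\delta_k=(N_k\eta^2)^{\frac2{k+4}},\quad e_k=\frac{\kappa_k(k+4)}2.\tag{7}$$
Here $e_1=9/4$, $e_2=2$, and $e_k=(k+4)/(k+1)\in(1,2)$ for $k\ge3$. Also, $T(\delta)\le1$.

**Step 3: integration.** Where $f>g$, we have $1-\sqrt{g/f}\le\min\{1,\frac12\ln(f/g)\}$. Hence
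$$\int_{B\cap\{f>g\}}(\sqrt f-\sqrt g)^2d\mu\le2\int_0^1\delta\,T(\delta)\,d\delta,\qquad\int_{B\cap\{f>g\}}(f-g)\,d\mu\le2\int_0^1T(\delta)\,d\delta .$$
Since $e_k>1$, the second integral is $\lesssim\delta_k$ for every $k\ge1$.

By (7), the first integral is $\lesssim\delta_1^2=(N_1\eta^2)^{4/5}$ for $k=1$. For $k=2$, it is $\lesssim\delta_2^2\ln n=(N_2\eta^2)^{2/3}\ln n$. For $k\ge3$, it is at most a constant times
$$(N_k\eta^2)^{\frac2{k+1}}\int_0^1\delta^{-\frac3{k+1}}\min\Bigl\{1,\frac{\delta_0}\delta\Bigr\}^{\frac{2(k-1)}{k+1}}d\delta\ \lesssim\ (N_k\eta^2)^{\frac2{k+1}}\,\delta_0^{\frac{k-2}{k+1}} .$$
Substituting $\eta^2\asymp\ln n/n$ and minimizing over $k$ completes the proof. ∎

### A.4 Proof of Theorem 4

We cut disjoint caps off the graph of a concave function and apply Assouad's method, as is usual in this area (cf. Kim and Samworth, 2016). The caps lie in a boundary layer of adjustable thickness. A random shift of the lattice controls how much mass they contain.

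Replacing $L_j$ by $\min\{L_j,n\}$ for $j\le p$ changes neither $r(n)$ nor $s(n)$. So we assume that $L_1,\dots,L_p$ are finite. Put
$$\varepsilon_0=\min\{1,N_0/n\}^{1/2},\qquad\Psi(a)=a^2\prod_{j<d}\max\{L_j^{-1},a\}=\max_{1\le k\le d}\frac{a^{k+1}}{N_k}.$$
Call a pair of positive numbers $(a,\varepsilon)$ *admissible* if
$$a^2\le\varepsilon\le\varepsilon_0,\qquad n\,\Psi(a)\,\varepsilon^{3/2}\le1.\tag{8}$$
Steps 1–3 show that each admissible pair gives lower bounds of order $a^2\varepsilon$ for $H^2$ and $a^2$ for $L_1$. Let $t=a^2/(4\varepsilon)\le1/4$ and $\delta=c\varepsilon$, where $c\le1/16$ is a small constant chosen later.

**Step 1: the base function.** For a shift $\tau\in(0,1)^p$, use the coordinates $y_j=(z_j-\tau_j)/L_j$ for $j\le p$, and leave the continuous coordinates unchanged. The points of $\Gamma$ with $y\in[0,1]^d$ then have $z_j\in\{1,\dots,L_j\}$. Let $\nu$ be the uniform probability distribution on these points. Averaged over $\tau$, it is Lebesgue measure on $[0,1]^d$.

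Write $y=(y',y_d)$ and define
$$u(y)=y_d-\frac{|y'|^2}{4d},\qquad\chi(u)=-(1-u/t)_+^2,\qquad K=\{y\in[0,1]^d:u(y)\ge0\}.$$
The set $K$ is convex. The function $\varphi=\chi\circ u$ is concave, with values in $[-1,0]$ on $K$. Define the metric
$$\varrho(y,\tilde y)^2=\frac{|y'-\tilde y'|^2}{4dt}+\frac{\{u(y)-u(\tilde y)\}^2}{t^2},$$
which is Euclidean after a change of coordinates.

Suppose that $u=u(y)\in[t/4,t/2]$, and let $\ell_y$ be the tangent plane of $\varphi$ at $y$. With $\tilde u=u(\tilde y)$,
$$\ell_y(\tilde y)-\varphi(\tilde y)=\chi'(u)\frac{|y'-\tilde y'|^2}{4d}+\bigl\{\chi(u)+\chi'(u)(\tilde u-u)-\chi(\tilde u)\bigr\}.$$
Here $1/t\le\chi'(u)\le2/t$. The term in braces equals $(\tilde u-u)^2/t^2$ if $\tilde u\le t$, and lies between $1/4$ and that value otherwise. Thus
$$\min\{\varrho(y,\tilde y)^2,1/4\}\le\ell_y(\tilde y)-\varphi(\tilde y)\le2\varrho(y,\tilde y)^2.\tag{9}$$

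**Step 2: most caps have small mass.** Differences of points in the support of $\nu$ lie in the group $\prod_{j\le p}L_j^{-1}\mathbb Z\times\mathbb R^q$. Equip this group with its invariant measure, normalized like $\nu$. Let $\beta(y)$ be the measure of the set of group elements $w$ with $\varrho(y,y+w)<\sqrt\delta$. It depends only on $y'$. Every such $w$ satisfies
$$|w'|\le\sqrt d\,a,\qquad\Bigl|w_d-\frac{2y'\cdot w'+|w'|^2}{4d}\Bigr|<b:=t\sqrt\delta\le\frac{a^2}{\sqrt\varepsilon}.$$
The possible values of $w'$ have measure $\lesssim\Psi(a)/a^2$. For given $w'$, the coordinate $w_d$ lies in an interval of length $2b$. If $q\ge1$, this interval has measure $2b$.

If $q=0$, its measure is a function of its center with period $1/L_d$, mean $2b$, and maximum at most $2b+1/L_d$. Let $y'$ be uniform on $[0,1]^{d-1}$. For $w'\ne0$, the center has an independent summand that is uniform on an interval of length at least $1/(2dL_d)$. Here we use that $L_d$ is the largest range. The expected measure of the interval is then $\lesssim b$. The value $w'=0$ adds at most a further $1/N_0$ to $\beta$.

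In both cases,
$$\int_{[0,1]^{d-1}}\beta\,dy'\le v:=C\bigl\{\Psi(a)\varepsilon^{-1/2}+N_0^{-1}\bigr\},$$
and (8) gives $nv\delta^2\le2Cc^2$. By Markov's inequality, the set
$$G=\{y\in[0,1]^d:t/4\le u(y)\le t/2,\ \beta(y)\le2v\}$$
has Lebesgue measure at least $t/8$. Fix a shift $\tau$ for which $\nu(G)\ge t/8$.

**Step 3: the hypotheses.** In the coordinates that make $\varrho$ Euclidean, partition space into cubes of diameter $\sqrt\delta/2$. Split the cubes into a bounded number of families, such that distinct cubes in one family are at least $2\sqrt\delta$ apart. One family contains cubes $Q_1,\dots,Q_J$ with
$$m_i:=\nu(G\cap Q_i)>0,\qquad\sum_im_i\gtrsim t .$$
Choose $y^i\in G\cap Q_i$ in the support of $\nu$. For $\sigma\in\{0,1\}^J$, let
$$\varphi_\sigma=\min\Bigl\{\varphi,\ \min_{i:\sigma_i=1}(\ell_{y^i}-\delta)\Bigr\},$$
and let $f_\sigma$ be the density proportional to $e^{\varphi_\sigma}\mathbb 1_K$. It is log-concave, and its discrete part is supported on $\prod_j\{1,\dots,L_j\}$.

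By (9), the $i$th plane changes $\varphi$ only within the open $\varrho$-ball of radius $\sqrt\delta$ around $y^i$. These balls are disjoint, and each has $\nu$-measure at most $2v$. The change is at most $\delta$ everywhere and at least $\delta/2$ on $G\cap Q_i$.

On $\{y_d\ge1/2\}$, which has $\nu$-measure at least $1/3$, all $\varphi_\sigma$ vanish. So the normalizing constants with respect to $\nu$ lie in $[1/3,1]$. Restricting to this set also shows that the difference of two normalizing constants is bounded by a constant times the $H$ or $L_1$ distance between the densities. Hence normalization changes both distances only by bounded factors. We obtain
$$H^2(f_\sigma,f_{\sigma'})\gtrsim\delta^2\sum_{i:\sigma_i\ne\sigma_i'}m_i,\qquad\|f_\sigma-f_{\sigma'}\|_1\gtrsim\delta\sum_{i:\sigma_i\ne\sigma_i'}m_i.\tag{10}$$

If $\sigma$ and $\sigma'$ differ in one coordinate, then $nH^2(f_\sigma,f_{\sigma'})\lesssim nv\delta^2\lesssim c^2$. Choose $c$ so that the left side is at most $1/4$. The distributions of the two samples are then within total variation distance $1/2$.

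Given any estimator, let $\hat\sigma$ index a nearest $f_\sigma$. If $\sigma$ is uniform on $\{0,1\}^J$, then $\Pr(\hat\sigma_i\ne\sigma_i)\ge1/4$ for each $i$. By (10) and the triangle inequality, the maximal risk is $\gtrsim t\delta^2\asymp a^2\varepsilon$ for $H^2$, and $\gtrsim t\delta\asymp a^2$ for $L_1$.

**Step 4: choice of parameters.** The function $\Psi$ increases continuously from $0$ to $\infty$. Define $a_1$ and $a_2$ by
$$n\Psi(a_1)\varepsilon_0^{3/2}=1,\qquad n\Psi(a_2)a_2^3=1 .$$

For the $L_1$ loss, take $a^2=\varepsilon=\min\{a_2^2,\varepsilon_0\}$. This pair is admissible. We have $a_2^2=(N_k/n)^{2/(k+4)}$ for some $k\ge1$, and $\varepsilon_0\ge s(n)$. So $a^2\ge s(n)$.

For the Hellinger loss, suppose first that $a_1^2\ge\varepsilon_0$. Then $(\sqrt{\varepsilon_0},\varepsilon_0)$ is admissible and gives $\varepsilon_0^2\ge r(n)$.

Otherwise $a_1<a_2$, and each $a\in[a_1,a_2]$ forms an admissible pair with $\varepsilon=\{n\Psi(a)\}^{-2/3}$. Let $a_*=1/L_{d-1}$, with $a_*=\infty$ if $d=1$. The maximum defining $\Psi(a)$ is attained at $k=1$ if $a\le a_*$, and at some $k\ge2$ if $a\ge a_*$. At $a=a_*$, it is attained at $k=2$. There are three cases.

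- If $a_*\le a_1$, take $a=a_1$. For some $k\ge2$, we get $a^2\varepsilon=(N_k/n)^{2/(k+1)}\varepsilon_0^{(k-2)/(k+1)}=r_k(n)$.
- If $a_1<a_*<a_2$, take $a=a_*$. Then $a^2\varepsilon=(N_2/n)^{2/3}=r_2(n)$.
- If $a_2\le a_*$, take $a=a_2$. Then $a^2\varepsilon=(N_1/n)^{4/5}=r_1(n)$.

In each case, $a^2\varepsilon\ge r(n)$. ∎
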